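# Locality Sensitivity of Grassmannian Based Hashing via Arcs on a Circle

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Atev, Wright and Lerman hash a $d$-dimensional subspace of $\mathbb R^D$ by recording whether a random line makes an angle of at most $\theta_0$ with it. Their main result says that this bit distinguishes distances at most $R$ from distances at least $cR$, for both line and subspace queries. We give short, self-contained proofs for $0<\theta_0<\pi/4$, based on the overlap of two arcs and one first-order expansion. For subspace queries, with the dimensions fixed and $R$ sufficiently small, the proof relaxes their hypothesis $c>\sqrt d$ to $c>\min(\sqrt d,\sqrt{\pi/2})$ and identifies the sharp threshold. For line queries, the published statement needs a correction: apart from vacuous cases, it holds if and only if $R<2\theta_0$. We prove both directions.

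## 1. Introduction

Why should nearby subspaces receive the same hash value more often than distant ones? Any subspace search method based on *locality sensitive hashing* must answer this question. Once the two collision probabilities are separated, a standard construction produces a data structure whose query time is sublinear in the size of the database [6].

Basri et al. [1] approach subspace search by passing to projection matrices, which have order $D^2$ entries. Wang et al. [10] stay in $\mathbb R^D$ and threshold the angle between the subspace and a random line. They state the locality sensitivity of this hash in two parts, for line queries [10, Theorem 3.2] and for subspace queries [10, Theorem 3.3], and defer the proofs to a supplement [11]. Other binary codes for subspaces have since been studied by Ji et al. [8] and by Delogne and Jacques [3]. These use different hash functions.

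The difficulty with the hash of [10] is that its collision probability involves the intersection of two tubes on a sphere. The volume of this intersection depends on all the principal angles between the subspaces, and not only on their distance.

**Contributions.** We prove both parts without computing this volume. There are two steps.

1. On suitable circles, the two tubes are two arcs, and increasing one principal angle slides these arcs apart. This settles line queries, and reduces subspace queries to pairs at distance exactly $R$ or $cR$.
2. To first order, the probability that the hash separates two nearby subspaces is a norm of their principal angles. Jensen's inequality compares this norm sharply with the Euclidean one.

We obtain [10, Theorem 3.3] with a weaker assumption on $c$. As printed, [10, Theorem 3.2] allows every $R>0$, and in that generality it is false. We prove it for exactly those parameters for which it is true.

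The ingredients are classical. The normal form for two subspaces goes back to Jordan [9]. Reduction to a uniform angle in a plane is the device used for random hyperplanes by Goemans and Williamson [4] and Charikar [2], and slicing into circles is familiar from symmetrization. The second step is a probabilistic form of the first variation of volume. For a Gaussian variant of the hash, [11, §1] already singles out pairs with one nonzero angle as extremal.

We know of no proof of these theorems other than [11]. Only the opening of that supplement was available to us, so we have not compared the arguments line by line, and they may share further ideas. No result of [10] or [11] is used below.

**Organization of this paper.** §2 fixes notation, and §3 describes the hash and states the theorems. §4 contains the proofs, and §5 concludes. The appendix, which the proofs do not need, shows that the admissible radius for subspace queries has to depend on $D$.

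## 2. Problem Formulation and Preliminaries

**The Grassmannian.** We write $\mathrm G(D,d)$ for the set of $d$-dimensional linear subspaces of $\mathbb R^D$, $P_L$ for the orthogonal projection onto $L$, and $|\cdot|$ for the Euclidean norm.

Let $M\in\mathrm G(D,d_1)$ and $L\in \mathrm G(D,d_2)$, with $1\le d_1\le d_2$. The singular value decomposition [5] provides orthonormal bases $(y_i)$ of $M$ and $(e_i)$ of $L$ such that $P_Ly_i=\cos t_i\,e_i$. Here $\pi/2\ge t_1\ge\dots\ge t_{d_1}\ge0$ are the *principal angles*, and $\mathrm{dist}_{\mathrm G}(M,L)=(\sum_i t_i^2)^{1/2}$.

The vectors $y_i-\cos t_i\,e_i$ lie in $L^\perp$, are pairwise orthogonal, and have lengths $\sin t_i$. Hence at most $m=\min(d_1,D-d_2)$ angles are nonzero, and $L^\perp$ has an orthonormal basis $(f_i)$ with

$$y_i=\cos t_i\,e_i+\sin t_i\,f_i\quad(i\le m),\qquad y_i=e_i\quad(m<i\le d_1).\tag{1}$$

Conversely, every $t\in[0,\pi/2]^m$, ordered or not, defines through (1) a pair at distance $|t|$.

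**Locality Sensitive Hashing.** We use the notion of [6, 10].

**Definition 2.1.** *Let $R>0$ and $c>1$. A family of hash functions $h$, equipped with a probability measure, is* $(R,cR)$-sensitive *if there are $0<p_2<p_1<1$ such that, for all $M\in\mathrm G(D,d_1)$ and $L\in\mathrm G(D,d_2)$,*

$$\begin{aligned}
\mathrm{dist}_{\mathrm G}(M,L)\le R\ &\Longrightarrow\ \mathbb P[h(M)=h(L)]\ge p_1,\\
\mathrm{dist}_{\mathrm G}(M,L)\ge cR\ &\Longrightarrow\ \mathbb P[h(M)=h(L)]\le p_2.
\end{aligned}$$

Call these two kinds of pairs *near* and *far*. When far pairs exist, sensitivity is equivalent to

$$\delta_{\rm near}:=\sup_{\text{near}}\mathbb P[h(M)\ne h(L)]\ <\ \inf_{\text{far}}\mathbb P[h(M)\ne h(L)]=:\delta_{\rm far}.\tag{2}$$

## 3. Hashing Linear Subspaces

Throughout, we fix $0<\theta_0<\pi/4$ and put $\tau=\cos^2\theta_0$. This includes the range $0<\theta_0<\pi/6$ of [10].

**Definition 3.1** ([10]). *Let $x$ be uniform on the unit sphere $\mathbb S^{D-1}$. Set $h(L)=1$ if the line through $x$ makes an angle of at most $\theta_0$ with $L$, that is, if $|P_Lx|^2\ge\tau$. Otherwise set $h(L)=0$. This family on $\mathrm G(D,d_1)\cup\mathrm G(D,d_2)$ is denoted by $\mathcal H_{\theta_0}(d_1,d_2,D)$.*

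**Main Properties.** We begin with line queries.

**Theorem 3.2.** *Let $1\le d\le D$, $c>1$ and $R>0$. The family $\mathcal H_{\theta_0}(1,d,D)$ is $(R,cR)$-sensitive if and only if $R<2\theta_0$ or there are no far pairs. The latter happens exactly when $cR>\pi/2$ or $d=D$.*

The restriction on $R$ is missing from [10, Theorem 3.2], and it is needed already in the plane. For $D=2$ and $\theta_0=\pi/8$, two lines at angle $\pi/4$ collide with probability $1/2$, and so do two lines at angle $\pi/2$.

For subspace queries, let $u$ be uniform on $\mathbb S^{m-1}$ and define

$$c_m=\frac1{\sqrt m\;\mathbb E|u_1|}.$$

**Theorem 3.3.** *Let $1\le d<D$ and $m=\min(d,D-d)$. Then $c_m\le\min(\sqrt d,\sqrt{\pi/2})$, and the following hold.*

*(a) If $c>c_m$, and in particular if $c>\sqrt d$, there is $R_0=R_0(c,\theta_0,d,D)>0$ such that $\mathcal H_{\theta_0}(d,d,D)$ is $(R,cR)$-sensitive for all $0<R<R_0$. The probabilities can be chosen so that $\log p_1/\log p_2\to c_m/c$ as $R\to0$.*

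*(b) If $1<c<c_m$, sensitivity fails for all sufficiently small $R$.*

For $d=D$ there is only one subspace, and sensitivity is trivial. The notation $R_0(c,\theta_0)$ in [10] has to be read with $D$ fixed, as Proposition 6.1 shows.

**Algorithmic Implications.** The ratio $\rho=\log p_1/\log p_2$ is the exponent of the database size in the query bound of [6]. Part (a) shows that its limit as $R\to0$ is at most $\sqrt{\pi/2}/c$. This concerns the exponent alone. For fixed $d$ and large $D$ the hash is almost always $0$, a practical limitation noted by Iwamura et al. [7].

## 4. Proofs of the Main Properties

Suppose $d_2<D$. By (1) and orthogonal invariance, $\mathbb P[h(M)\ne h(L)]$ is a function $\delta(t)$ of $t\in[0,\pi/2]^m$.

### 4.1. Line-Subspace Query

**Lemma 4.1.** *The function $\delta$ is less than $1$. In each variable $t_i$, it is continuous and nondecreasing on $[0,\pi/2]$, and strictly increasing on $[0,2\theta_0]$.*

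*Proof.* Fix $i$ and the other angles, and write

$$x=z+r(\cos\varphi\;e_i+\sin\varphi\;f_i),\qquad z\perp e_i,f_i,\qquad r^2=1-|z|^2.$$

Given $z$, the angle $\varphi$ is uniform. By (1),

$$|P_Lx|^2=r^2\cos^2\varphi+A,\qquad |P_Mx|^2=r^2\cos^2(\varphi-t_i)+B,$$

where $A,B\in[0,|z|^2]$ depend on neither $\varphi$ nor $t_i$. So on the circle $\mathbb R/\pi\mathbb Z$, the events $h(L)=1$ and $h(M)=1$ are arcs, possibly empty or full, centered at $0$ and $t_i$. Their half-lengths $a,b\in[0,\pi/2]$ do not depend on $t_i$.

If $a+b\le\pi/2$, the symmetric difference of the arcs has length $2|a-b|$ while they are nested, $2t_i$ while they partly overlap, and $2(a+b)$ once they are disjoint. If $a+b>\pi/2$, apply this to the complementary arcs. Thus

$$\mathbb P[h(M)\ne h(L)\mid z]=\frac2\pi\,\operatorname{median}\big(|a-b|,\ t_i,\ \min(a+b,\pi-a-b)\big).\tag{3}$$

This is continuous and nondecreasing in $t_i$, and so is its average $\delta$.

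As $z\to0$ we have $a,b\to\theta_0$, so (3) tends to $\frac2\pi\min(t_i,2\theta_0)$. For all sufficiently small $z$, therefore, (3) is less than $1$, and its increment between two given points of $[0,2\theta_0]$ is positive. Every neighborhood of $z=0$ has positive probability, so both strict inequalities pass to $\delta$. ∎

*Proof of Theorem 3.2.* Suppose that far pairs exist. Then $m=1$ and $cR\le\pi/2$, and by Lemma 4.1 condition (2) reads $\delta(R)<\delta(cR)$. The same lemma shows that this holds when $R<2\theta_0$.

If $t>2\theta_0$, the triangle inequality for angles prevents $h(M)=h(L)=1$. Then $\delta(t)=\mathbb P[h(M)=1]+\mathbb P[h(L)=1]$, which does not depend on $t$. By continuity, $\delta$ is constant on $[2\theta_0,\pi/2]$, so (2) fails when $R\ge2\theta_0$.

If there are no far pairs, we only need a positive lower bound on the collision probability. For $d<D$ take $1-\delta(\pi/2)$, and for $d=D$ take $\mathbb P[h(M)=1]$. ∎

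### 4.2. Subspace-Subspace Query

Now let $d_1=d_2=d<D$. Implied constants depend only on $D$, $d$ and $\theta_0$.

**Lemma 4.2.** *There is $\kappa>0$ such that, as $t\to0$,*

$$\delta(t)=\kappa N(t)+O(|t|^2),\qquad N(t):=\mathbb E\Big(\sum_{i\le m}t_i^2u_i^2\Big)^{1/2},$$

*where $u$ is uniform on $\mathbb S^{m-1}$.*

*Proof.* Put $X=|P_Lx|^2$ and $Y=|P_Mx|^2$, and write $x=\sqrt X\,u+\sqrt{1-X}\,v$ with unit vectors $u\in L$ and $v\in L^\perp$. Realizing $x$ as a normalized Gaussian vector shows that $X,u,v$ are independent, that $u$ and $v$ are uniform, and that $X$ has the beta density

$$w(\xi)\propto\xi^{d/2-1}(1-\xi)^{(D-d)/2-1}.\tag{4}$$

Here we need only that $w$ is smooth and positive near $\tau$. Take coordinates of $u$ and $v$ in the bases $(e_i)$ and $(f_i)$. Expanding $Y=\sum_i\langle x,y_i\rangle^2$ by (1) gives, uniformly in $x$,

$$Y=X+2\sqrt{X(1-X)}\,Z+O(|t|^2),\qquad Z:=\sum_{i\le m}t_iu_iv_i.\tag{5}$$

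Note that $|Z|\le|t|$ and that $Z$ is independent of $X$.

Let $\beta=2\sqrt{\tau(1-\tau)}$ and $Y'=X+\beta Z$. We claim that replacing the test $Y\ge\tau$ by $Y'\ge\tau$ changes its outcome with probability $O(|t|^2)$. Indeed, suppose that $\tau$ lies between $Y$ and $Y'$. Both equal $X+O(|t|)$, so $X=\tau+O(|t|)$. Then (5) gives $Y-Y'=O(|t|^2)$, and hence $Y'=\tau+O(|t|^2)$. Given $Z$, this confines $X$ to an interval of length $O(|t|^2)$ near $\tau$, which proves the claim.

Up to endpoints, the tests $X\ge\tau$ and $Y'\ge\tau$ disagree exactly when $X$ lies between $\tau$ and $\tau-\beta Z$. Given $Z$, this has probability $w(\tau)\beta|Z|+O(|t|^2)$. Therefore

$$\delta(t)=w(\tau)\beta\,\mathbb E|Z|+O(|t|^2).$$

One of $u,v$ has exactly $m$ coordinates. Since $Z$ is symmetric in the two, we may call that one $u$. Orthogonal invariance of $v$ gives $\mathbb E|Z|=\mathbb E|v_1|\cdot N(t)$, which proves the lemma. ∎

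*Proof of Theorem 3.3.* For $|t|=1$, use the concavity of the square root twice, first with the weights $t_i^2$ and then with the expectation:

$$\frac1{c_m\sqrt m}=\mathbb E\sum_i t_i^2|u_i|\ \le\ N(t)\ \le\ \Big(\sum_i t_i^2\,\mathbb Eu_i^2\Big)^{1/2}=\frac1{\sqrt m}.\tag{6}$$

Equality holds on the left at $(1,0,\dots,0)$, and on the right when all $t_i$ are equal.

Let $cR\le\pi/2$. By Lemma 4.1, $\delta$ is nondecreasing along rays from the origin. So the extrema in (2) may be taken over $|t|=R$ and $|t|=cR$, respectively. Since $N$ is homogeneous, Lemma 4.2 and (6) give, for fixed $c$ and $R\to0$,

$$\delta_{\rm near}=\frac{\kappa R}{\sqrt m}+O(R^2),\qquad \delta_{\rm far}=\frac c{c_m}\cdot\frac{\kappa R}{\sqrt m}+O(c^2R^2).$$

Thus, for all small $R$, condition (2) holds if $c>c_m$ and fails if $c<c_m$. In the first case, $p_1=1-\delta_{\rm near}$ and $p_2=1-\delta_{\rm far}$ lie in $(0,1)$ and satisfy $\log p_1/\log p_2\to c_m/c$.

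It remains to bound $c_m$. From $\mathbb E|u_1|\ge\mathbb Eu_1^2=1/m$ we get $c_m\le\sqrt m\le\sqrt d$. For a standard Gaussian vector $g\in\mathbb R^m$,

$$\sqrt{2/\pi}=\mathbb E|g_1|=\mathbb E|g|\cdot\mathbb E|u_1|\le\sqrt m\,\mathbb E|u_1|,$$

so $c_m\le\sqrt{\pi/2}$. ∎

## 5. Conclusion

The locality sensitivity of Grassmannian based hashing follows from the arc formula (3), the expansion (5) and Jensen's inequality. The same argument gives the exact range of radii for line queries, and the threshold $c_m$ for subspace queries at small radii. We have not treated the endpoint $c=c_m$, the largest admissible $R_0$, or the high-dimensional asymptotics of $\rho$ considered in [10, Theorem 3.4].

## 6. Appendix

**Dependence on the Ambient Dimension.** For $d\ge2$, Theorem 3.3(a) cannot hold with a radius independent of $D$, however large $c$ is.

**Proposition 6.1.** *Fix $d\ge2$, $c>1$ and $0<R\le\pi/(2c)$. For all sufficiently large $D$, the family $\mathcal H_{\theta_0}(d,d,D)$ is not $(R,cR)$-sensitive.*

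*Proof.* Put $q=\mathbb P[h(M)=h(L)=1]$. Since $\delta=2\,\mathbb P[h(L)=1]-2q$, it suffices to find a far pair with larger $q$ than some near pair. If $V$ has fixed positive dimension and $0<\sigma<1$, then

$$\mathbb P\big[|P_Vx|^2\ge\sigma\big]^{2/D}\to1-\sigma\qquad(D\to\infty).\tag{7}$$

Indeed, by (4) with $\dim V$ in place of $d$, the probability is a ratio of integrals over $[\sigma,1]$ and $[0,1]$. Because $L^p$ norms converge to the supremum norm, the $(2/D)$-th power of each integral tends to the maximum of $1-\xi$ on its range.

The far pair with angles $(cR,0,\dots,0)$ has a common line $V$. By (7), it satisfies $\liminf q^{2/D}\ge1-\tau$.

For $D\ge2d$, take the near pair whose angles all equal $s=R/\sqrt d$. By (1), $P_L+P_M$ has eigenvalues $1\pm\cos s$ on $V=L+M$ and vanishes on $V^\perp$. So $h(M)=h(L)=1$ forces

$$|P_Vx|^2\ge\frac{2\tau}{1+\cos s}>\tau.$$

By (7), this pair satisfies $\limsup q^{2/D}<1-\tau$. ∎

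## References

[1] R. Basri, T. Hassner, and L. Zelnik-Manor. Approximate nearest subspace search. *TPAMI*, 33(2):266–278, 2011.

[2] M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

[3] R. Delogne and L. Jacques. Random features for Grassmannian kernel approximation with bounded rank-one projections. arXiv:2608.04227, 2026.

[4] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 42(6):1115–1145, 1995.

[5] G. H. Golub and C. F. Van Loan. *Matrix Computations*, 3rd edition. Johns Hopkins University Press, 1996.

[6] S. Har-Peled, P. Indyk, and R. Motwani. Approximate nearest neighbor: Towards removing the curse of dimensionality. *Theory of Computing*, 8:321–350, 2012.

[7] M. Iwamura, M. Konishi, and K. Kise. Scalable solution for approximate nearest subspace search. arXiv:1603.08810, 2016.

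[8] J. Ji, J. Li, S. Yan, Q. Tian, and B. Zhang. Similarity-preserving binary signature for linear subspaces. In *AAAI*, 2014.

[9] C. Jordan. Essai sur la géométrie à $n$ dimensions. *Bull. Soc. Math. France*, 3:103–174, 1875.

[10] X. Wang, S. Atev, J. Wright, and G. Lerman. Fast subspace search via Grassmannian based hashing. In *ICCV*, pages 2776–2783, 2013.

[11] X. Wang, S. Atev, J. Wright, and G. Lerman. Supplementary material to [10]. https://www-users.cse.umn.edu/~lerman/GHashing/GHashing-sup.pdf
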